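\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}
\newcommand{\Start}{\textnormal{\textsc{Start}}}
\newcommand{\Prox}{\textnormal{\textsc{Prox}}}

\title{Nested proximal envelopes: coordinate descent with cheap iterations at almost the accelerated non-uniform rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
\quad This paper concerns convex functions with coordinate Lipschitz constants $L_1,\dots,L_n$ for which changing one coordinate of the current point, or computing one partial derivative there, takes time $\cO(s)$. Coordinate descent inside an accelerated proximal envelope minimizes such a function in time $\widetilde{\cO}\big(s\sqrt{n\sum_i L_i}\,R/\sqrt{\varepsilon}\big)$, where $R$ bounds the distance to a solution. We replace $\sqrt{n\sum_i L_i}$ by $2^{\cO(\sqrt{\log n})}\sum_i\sqrt{L_i}$ and remove the logarithm of the accuracy. The iteration count of the accelerated coordinate method with non-uniform sampling is thus attained, up to a factor $n^{o(1)}$, at the iteration cost of the plain method. The gain can be as large as $\sqrt n$. The method nests proximal envelopes on random subsets of coordinates, allows unequal coordinate costs, and applies to sparse SoftMax problems.
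\newline

\textbf{Keywords:} accelerated proximal method, Catalyst, coordinate descent, non-uniform sampling, SoftMax.
\end{minipage}
\end{center}

\section{Introduction}

An accelerated proximal envelope speeds up a given method by running it on a sequence of regularized problems. The idea goes back to the accelerated proximal point method \cite{guler,ms} and became a general tool with Catalyst and APPA \cite{catalyst,appa}. Later versions adapt the regularization parameter \cite{adaptive} or avoid solving the auxiliary problems to high accuracy \cite{recapp}. Since extrapolation happens only between auxiliary problems, the inner method keeps its own iteration cost.

This last property matters for coordinate descent. Let $f:\R^n\to\R$ be convex with coordinate Lipschitz constants $L_i$, let $\|x_0-x_*\|_2\le R$, and put
$$\overline L=\frac1n\sum_{i=1}^n L_i,\qquad \sqrt{\widetilde L}=\frac1n\sum_{i=1}^n\sqrt{L_i},\qquad \rho=\overline L/\widetilde L\in[1,n].$$
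The plain coordinate method (CDM) \cite{nesterov2012} changes one coordinate at a time. With cached intermediate quantities, its iteration often costs $\cO(s)$ with $s\ll n$. The accelerated method with non-uniform sampling (ACDM) \cite{aqry,ns} needs only $\cO\big(n\sqrt{\widetilde LR^2/\varepsilon}\big)$ iterations, but each of them moves every coordinate and invalidates the cache. Pasechnyuk, Anikin and Matyukhin \cite{source} raised the problem of combining the two advantages. By placing CDM in a proximal envelope they obtained, with failure probability $\delta$, the running time (\cite{source}, Theorem 2.5; see also \cite{source2})
\begin{equation}\label{old}
\cO\left(sn\sqrt{\frac{\overline LR^2}{\varepsilon}}\,\log\frac1{\varepsilon^{1/2}\delta}\right).
\end{equation}
Apart from the logarithm, this exceeds $s$ times the iteration count of ACDM by the factor $\sqrt\rho$, which can be of order $\sqrt n$. Sharper inner stopping rules such as that of \cite{recapp} address the logarithm but not this factor, which arises because one regularization parameter has to serve all coordinates. We prove that for every integer $d\ge1$ the time
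\begin{equation}\label{new}
\cO\left(C^d\,sn\left(1+\rho^{1/(2d)}\sqrt{\frac{\widetilde LR^2}{\varepsilon}}\right)\log\frac2\delta\right)
\end{equation}
suffices, where $C$ is an absolute constant. For $d=1$ the leading term is \eqref{old} without the logarithm of the accuracy. For $d\approx\sqrt{\log\rho}$ the loss $\sqrt\rho$ falls to $2^{\cO(\sqrt{\log\rho})}=n^{o(1)}$.

To our knowledge, the dependence on $\widetilde L$ has so far been combined with cheap iterations only under additional structure. The change of variables of \cite{leesidford,approx} needs cheap partial derivatives at arbitrary combinations of two stored vectors. This holds for quadratics and for sums of functions of sparse linear forms, but it is not implied by a cache at one point, such as the normalizing sum of SoftMax. The recent paper \cite{podlipnova} points out this obstacle and avoids it by passing to a sum-of-exponentials dual. The methods of \cite{sidfordtian,cjst} exploit the structure of $\ell_\infty$ regression and matrix games. The closest general construction is \cite{minmin}, which separates the complexities of two blocks of variables by an inner proximal loop. It uses block gradients and block Lipschitz constants, and the latter can be as large as the sum of the $L_i$ over the block.

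Our envelope extrapolates and takes its proximal step only on a random subset of coordinates. A coordinate with a large $L_i$ is always included and the others are included rarely. The resulting auxiliary problem is of the same type as the original one, so the envelope can be applied to it again. Several ingredients are borrowed. Acceleration with arbitrary sampling is studied in \cite{qr}, momentum on a random coordinate in \cite{loizou}, and recursion over scales of smoothness in \cite{bsls}. We remove the bias of an inexact proximal point by the multilevel Monte Carlo estimator of \cite{bg,asi,recapp}. Our warm start is a coordinate analogue of growing the sample \cite{small} while decreasing the regularization \cite{azh}.

Section \ref{theory} describes the method and proves \eqref{new} in a more general form. Section \ref{softmax} applies it to the SoftMax function.

\section{Theoretical guarantees}\label{theory}

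We study the problem
$$\min_{x\in\R^n}f(x)$$
under the following conditions:
\begin{enumerate}
\item $f$ is convex and differentiable;
\item $f$ has a minimizer $x_*$, and a number $R>0$ with $\|x_0-x_*\|_2\le R$ is known;
\item $|\nabla_if(x+te_i)-\nabla_if(x)|\le L_i|t|$ for all $x$, $t$ and $i$, with known $L_i>0$;
\item a data structure holds a current point, initially $x_0$. Overwriting the $i$-th coordinate of this point, and computing $\nabla_if$ at it, each take time $\cO(s_i)$, with known $s_i\ge1$.
\end{enumerate}
The setting of \cite{source} is the case $s_i=s$. Arithmetic is exact. Elementary functions, rounding and drawing a uniform random number take unit time. All constants hidden in $\cO(\cdot)$ in the statements and proofs are absolute. We write $x^i$ for a coordinate of $x$ and $\|x\|_w^2=\sum_iw_i(x^i)^2$ for positive weights $w$.

An \emph{auxiliary function} on a nonempty set $I\subseteq\{1,\dots,n\}$ is a function $F:\R^I\to\R$ obtained from $f$ by freezing the coordinates outside $I$ and adding a known separable convex quadratic. Its coordinate Lipschitz constants $M_i$ are taken to be $L_i$ plus the curvature of the quadratic in coordinate $i$. The quadratic is stored as two coefficients per coordinate, so $\nabla_iF$ costs $\cO(s_i)$. Restricting $F$ to a subset $S\subseteq I$ and adding another quadratic takes time $\cO(|S|)$. Every procedure below works in place on the coordinates in $I$. It begins with the current point at its input and leaves the current point at its first output.

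The innermost method is the plain coordinate method of Algorithm \ref{cdm}. It is applied to functions $F$ that are $1$-strongly convex with respect to a norm $\|\cdot\|_\mu$. For such a function we call $\kappa_i=M_i/\mu_i\ge1$ the coordinate condition numbers and write $F_*=\min F$.

\begin{algorithm}[ht]
\caption{Coordinate method $\mathrm{CDM}(F,\mu,y)$}\label{cdm}
$Z\leftarrow\sum_{i\in I}\kappa_i$\;
\For{$k=1,\dots,\lceil3Z\rceil$}{
draw $i\in I$ with probability $\kappa_i/Z$ and set $y^i\leftarrow y^i-\nabla_iF(y)/M_i$\;}
\Return $y$\;
\end{algorithm}

\begin{theorem}[\cite{nesterov2012}]\label{base}
Started at $y$, Algorithm \ref{cdm} returns in expected time $\cO(\sum_{i\in I}s_i\kappa_i)$ a point $y^+$ with
\begin{equation}\label{contract}
\E F(y^+)-F_*\le\tfrac18\,(F(y)-F_*).
\end{equation}
\end{theorem}
\begin{proof}
One step decreases $F$ in expectation by at least $\frac1{2Z}\sum_i(\nabla_iF(y))^2/\mu_i\ge(F(y)-F_*)/Z$, and $e^{-3}<1/8$. After an alias table is built in time $\cO(|I|)$ \cite{vose}, a step takes expected time $\cO(\sum_is_i\kappa_i/Z)$.
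\end{proof}

Outside Algorithm \ref{cdm}, smoothness is used only through the next inequality. It compares a move in all coordinates with a longer move in a random subset of them.

\begin{proposition}\label{sparsify}
Let $S$ contain each $i\in I$ independently with probability $p_i\in(0,1]$. For $g\in\R^I$ put $g_{[S]}=\sum_{i\in S}(g^i/p_i)e_i$. Then for every $y\in\R^I$
$$\E F(y+g_{[S]})\le F(y+g)+\frac12\sum_{i\in I}M_i\,\frac{1-p_i}{p_i}\,(g^i)^2.$$
\end{proposition}
\begin{proof}
The coordinates of $\xi=g_{[S]}-g$ are independent, with mean zero and variances $(g^i)^2(1-p_i)/p_i$. The point $u=y+g+\sum_{j<i}\xi^je_j$ is independent of $\xi^i$, and
$$F(u+\xi^ie_i)\le F(u)+\nabla_iF(u)\,\xi^i+\tfrac12M_i(\xi^i)^2.$$
The linear term has mean zero. Take expectations and sum over $i$.
\end{proof}

We now describe the cost we are aiming for. An envelope with about $h$ outer steps visits a coordinate with condition number $\kappa$ about $\max\{h,\kappa/h\}$ times. Nesting will let each coordinate use the best of several values of $h$. Call a finite set $\cH\subset[1,\infty)$ with $1\in\cH$ a \emph{set of scales}. For $\kappa\ge0$ and $a\ge1$ define
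$$\varphi_\cH(\kappa)=\min_{h\in\cH}\max\{h,\kappa/h\},\qquad \cH/a=\big\{\max\{1,h/a\}:h\in\cH\big\}.$$
Then $\cH/a$ is a set of scales with at most $|\cH|$ elements. The function $\varphi_\cH$ is nondecreasing, equals $1$ on $[0,1]$, and satisfies $\varphi_\cH(1+\kappa)\le1+\varphi_\cH(\kappa)\le2\varphi_\cH(\kappa)$.

\begin{proposition}\label{scales}
\textnormal{(a)} If $\kappa\ge a^2\ge1$, then $\varphi_{\cH/a}(\kappa/a^2)\le\varphi_\cH(\kappa)/a$.

\textnormal{(b)} If $\tau$ is the smallest element of $\cH\setminus\{1\}$, then $|\cH/\tau|=|\cH|-1$, and for all $\kappa\ge1$
$$\min\{\kappa,\tau\}\cdot\varphi_{\cH/\tau}(\kappa/\tau^2)\le\varphi_\cH(\kappa).$$
\end{proposition}
\begin{proof}
(a) Let $h$ attain the minimum in $\varphi_\cH(\kappa)$. If $h\ge a$, the scale $h/a$ gives the value $\varphi_\cH(\kappa)/a$. If $h<a$, the scale $1$ gives $\kappa/a^2\le\kappa/(ah)\le\varphi_\cH(\kappa)/a$.

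(b) Passing to $\cH/\tau$ merges exactly the elements $1$ and $\tau$. For $\kappa\ge\tau^2$ the inequality is (a). For $\kappa<\tau^2$ its left side is $\min\{\kappa,\tau\}$, while $\max\{h,\kappa/h\}$ equals $\kappa$ for $h=1$ and is at least $\tau$ for every other $h\in\cH$.
\end{proof}

The method consists of three mutually recursive procedures. The envelope \Reduce{} (Algorithm \ref{reduce}) solves the same task as CDM, namely \eqref{contract}. It takes its steps with \Prox{} (Algorithm \ref{prox}), which is warm-started by \Start{} (Algorithm \ref{start}). Both of these call \Reduce{} again, and each round of the recursion uses up one scale. Every call uses fresh randomness.

\begin{algorithm}[ht]
\caption{Envelope on random subsets $\Reduce(F,\mu,y_0,\cH)$}\label{reduce}
$\tau\leftarrow\min(\cH\setminus\{1\})$, with $\tau=\infty$ if $\cH=\{1\}$\;
\lIf{$\max_{i\in I}\kappa_i\le\tau$}{\Return $\mathrm{CDM}(F,\mu,y_0)$}
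$q_i\leftarrow\min\{\kappa_i,\tau\}$,\quad $p_i\leftarrow q_i/\tau$,\quad $w_i\leftarrow q_i^2\mu_i$\quad for $i\in I$\;
$N\leftarrow\lceil16\tau\rceil$,\quad $v_0\leftarrow y_0$,\quad draw $K$ uniformly from $\{1,\dots,N\}$\;
\For{$k=0,\dots,K-1$}{
let $S_k$ contain each $i\in I$ independently with probability $p_i$\;
$c_k\leftarrow y_k+\sum_{i\in S_k}q_i^{-1}(v_k^i-y_k^i)\,e_i$\;
let $F_k$ be $F$ with the coordinates outside $S_k$ frozen at those of $y_k$\;
$(y_{k+1},z_k)\leftarrow\Prox(F_k,w,c_k,\cH/\tau)$\;
$v_{k+1}\leftarrow v_k+\sum_{i\in S_k}q_i\,(z_k^i-c_k^i)\,e_i$\;}
\Return $y_K$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Warm start $\Start(F,w,c,\cH)$}\label{start}
$r_i\leftarrow\max\{1,M_i/w_i\}$ and draw independent $U_i$ uniform on $(0,1]$, for $i\in I$\;
for $l\ge0$ let $I_l=\{i\in I:U_i\le r_i/4^l\}$ and $w^{(l)}_i=\min\{4^l,r_i\}\,w_i$\;
$\ell\leftarrow\max\{l:I_l\ne\emptyset\}$,\quad $y_{\ell+1}\leftarrow c$\;
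\For{$l=\ell,\ell-1,\dots,0$}{
let $\Psi_l$ be $F+\frac12\|\cdot-c\|^2_{w^{(l)}}$ with the coordinates outside $I_l$ frozen at those of $c$\;
$y_l\leftarrow\Reduce(\Psi_l,w^{(l)},y_{l+1},\cH/2^l)$\;}
\Return $y_0$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Proximal step $\Prox(F,w,c,\cH)$}\label{prox}
$\Psi\leftarrow F+\frac12\|\cdot-c\|_w^2$,\quad $y_0\leftarrow\Start(F,w,c,\cH)$\;
draw $J\ge1$ with $\Pr(J=j)=2^{-j}$\;
\lFor{$k=0,\dots,J+2$}{$y_{k+1}\leftarrow\Reduce(\Psi,w,y_k,\cH)$}
\Return $y=y_3$ and $z=y_3+2^J(y_{J+3}-y_{J+2})$\;
\end{algorithm}

We say that \Reduce{} \emph{has constant $B\ge1$ at depth $d$} if, for all inputs with $|\cH|\le d$, its output satisfies \eqref{contract} and its expected time is at most
\begin{equation}\label{cost}
B\sum_{i\in I}s_i\,\varphi_\cH(\kappa_i).
\end{equation}
In the next two propositions we assume this and take $|\cH|\le d$. The auxiliary function $F$, the weights $w$ and the centre $c$ are arbitrary, and we use the notation
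$$\Psi=F+\tfrac12\|\cdot-c\|_w^2,\quad y_*=\arg\min\Psi,\quad \Psi_*=\Psi(y_*),\quad D=\|y_*-c\|_w^2,\quad W=\sum_{i\in I}s_i\,\varphi_\cH(M_i/w_i).$$
The initial gap $\Psi(c)-\Psi_*$ can be much larger than $D$. Closing it by repeated calls of \Reduce{} would cost a logarithmic factor at every level of the recursion, and the warm start avoids this.

\begin{proposition}\label{pstart}
The output of \Start{} satisfies $\E\Psi(y_0)-\Psi_*\le2D$. Given $U=(U_i)$, its expected time is
\begin{equation}\label{starttime}
\cO\big(B(W+X)\big),\qquad\text{where}\quad X=\sum_{i\in I}s_i\ln(1/U_i).
\end{equation}
In particular, its unconditional expected time is $\cO(BW)$.
\end{proposition}
\begin{proof}
Let $m_l=\min\Psi_l$. For $l>\ell$ the domain of $\Psi_l$ is the single point $c$, and we put $y_l=c$. The set $I_l$ contains each $i$ independently with probability $p_i=\min\{1,r_i/4^l\}$, and
$$w_i^{(l)}/p_i=4^lw_i,\qquad M_i(1-p_i)/p_i\le4^lw_i.$$
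With $g=y_*-c$, the point $c+g_{[I_l]}$ lies in the domain of $\Psi_l$. Proposition \ref{sparsify} gives
$$\E m_l\le\E F(c+g_{[I_l]})+\tfrac12\E\|g_{[I_l]}\|^2_{w^{(l)}}\le F(y_*)+\tfrac124^lD+\tfrac124^lD\le\Psi_*+4^lD.$$
Since $I_{l+1}\subseteq I_l$ and $w^{(l)}\le w^{(l+1)}$, the point $y_{l+1}$ lies in the domain of $\Psi_l$ and $\Psi_l(y_{l+1})\le\Psi_{l+1}(y_{l+1})$. By \eqref{contract}, for all $l\ge0$,
$$\E[\Psi_l(y_l)\mid U]\le\tfrac78m_l+\tfrac18\E[\Psi_{l+1}(y_{l+1})\mid U].$$
As $m_l\le F(c)$, downward induction from $l=\ell+1$ shows that the left side is at most $F(c)$. The numbers $\Delta_l=\E\Psi_l(y_l)-\Psi_*\ge0$ are therefore bounded, and $\Delta_l\le4^lD+\Delta_{l+1}/8$. Iterating gives $\Delta_0\le D\sum_{l\ge0}2^{-l}=2D$. This is the first claim, because $I_0=I$ and $\Psi_0=\Psi$.

The condition number of coordinate $i$ in $\Psi_l$ is $1+M_i/w_i^{(l)}\le1+\max\{1,r_i/4^l\}$. Hence a coordinate $i\in I_l$ contributes at most $2Bs_i\varphi_{\cH/2^l}(r_i/4^l)$ to the bound \eqref{cost} for stage $l$. By Proposition \ref{scales}(a), the stages with $4^l\le r_i$ together contribute at most $4Bs_i\varphi_\cH(r_i)=4Bs_i\varphi_\cH(M_i/w_i)$. The other stages containing $i$ have $r_i<4^l\le r_i/U_i$. There are at most $1+\ln(1/U_i)$ of them, and each contributes at most $2Bs_i$. Building the sets and functions takes time $\cO(\sum_l|I_l|)$, which is dominated by these contributions. This proves \eqref{starttime}. Finally, $\E X=\sum_{i\in I}s_i\le W$.
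\end{proof}

The procedure \Prox{} uses the estimator of \cite{recapp}. In expectation, its two outputs satisfy the same inequality as an exact proximal point.

\begin{proposition}\label{pprox}
\Prox{} takes expected time $\cO(BW)$, and for every fixed $u\in\R^I$ its outputs satisfy
\begin{equation}\label{three}
\E\left[F(y)+\tfrac12\|z-u\|_w^2\right]\le F(u)+\tfrac12\|c-u\|_w^2.
\end{equation}
\end{proposition}
\begin{proof}
After \Start{} there are on average $\E J+3=5$ calls of \Reduce{}. Their condition numbers are $1+M_i/w_i$, so each takes expected time at most $2BW$. Forming $z$ and moving the current point back to $y_3$ takes time $\cO(W)$.

For the analysis, extend $(y_k)$ to an infinite sequence independent of $J$, and put $\eta=D/128$. Proposition \ref{pstart}, inequality \eqref{contract} and the strong convexity of $\Psi$ give, for $j\ge0$,
$$\tfrac12\E\|y_{j+3}-y_*\|_w^2\le\E\Psi(y_{j+3})-\Psi_*\le2D\cdot8^{-j-3}=\tfrac128^{-j}\eta.$$
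Thus $\E\|y_{j+3}-y_{j+2}\|_w^2\le18\cdot8^{-j}\eta$ for $j\ge1$. Averaging over $J$, we obtain
$$\E\|z-y\|_w^2\le\sum_{j\ge1}2^j\cdot18\cdot8^{-j}\eta=6\eta,\qquad \E z=\E y_3+\sum_{j\ge1}\E(y_{j+3}-y_{j+2})=y_*.$$
It follows that $\E\|z-y_*\|_w^2\le2(6\eta+\eta)=14\eta$. Also $\E\|y-c\|_w^2\ge D/2-\E\|y-y_*\|_w^2\ge63\eta$. Since $z$ is unbiased, the left side of \eqref{three} equals
$$\E\Psi(y)-\tfrac12\E\|y-c\|_w^2+\tfrac12\E\|z-y_*\|_w^2+\tfrac12\|y_*-u\|_w^2\le\Psi_*+\tfrac12\|y_*-u\|_w^2+\tfrac{1-63+14}2\,\eta.$$
By strong convexity this is at most $\Psi(u)$, which is the right side of \eqref{three}.
\end{proof}

We can now close the recursion. The probabilities $p_i$ in Algorithm \ref{reduce} are chosen so that strong convexity pays for the error term of Proposition \ref{sparsify}.

\begin{theorem}\label{treduce}
There is an absolute constant $C\ge2$ such that \Reduce{} has constant $C^d$ at depth $d$ for every $d\ge1$.
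\end{theorem}
\begin{proof}
If $\max_i\kappa_i\le\tau$, then $\varphi_\cH(\kappa_i)=\kappa_i$ for all $i$, and Theorem \ref{base} applies. This covers $d=1$. Suppose that \Reduce{} has constant $B$ at depth $d$, and consider a call with $|\cH|\le d+1$ and $\max_i\kappa_i>\tau$. Since $|\cH/\tau|\le d$, Proposition \ref{pprox} applies to its calls of \Prox{}. We analyse the loop as if it ran for all $N$ iterations, independently of $K$.

\emph{Convergence.} Let $y_*$ now denote the minimizer of $F$, and put $\theta=1/\tau$. Condition on the past and on $S_k$, and define
$$g=\theta(y_*-y_k),\qquad u=y_k+g_{[S_k]}=y_k+\sum_{i\in S_k}q_i^{-1}(y_*^i-y_k^i)\,e_i.$$
The point $u$ lies in the domain of $F_k$. For $i\in S_k$,
$$c_k^i-u^i=\frac{v_k^i-y_*^i}{q_i},\qquad z_k^i-u^i=\frac{v_{k+1}^i-y_*^i}{q_i},$$
while $v_{k+1}^i=v_k^i$ for $i\notin S_k$. As $w_i=q_i^2\mu_i$, inequality \eqref{three} becomes
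\begin{equation}\label{step}
\E\left[F(y_{k+1})+\tfrac12\|v_{k+1}-y_*\|_\mu^2\right]\le F(u)+\tfrac12\|v_k-y_*\|_\mu^2.
\end{equation}
Next we average over $S_k$. For every $i$,
$$\theta^2M_i\,\frac{1-p_i}{p_i}\le\theta(1-\theta)\mu_i.$$
Indeed, the left side vanishes if $p_i=1$. Otherwise $p_i=\theta\kappa_i\ge\theta$, and it equals $\theta(1-p_i)\mu_i$. Proposition \ref{sparsify} and then strong convexity give
$$\E F(u)\le F\big((1-\theta)y_k+\theta y_*\big)+\frac{\theta(1-\theta)}2\|y_k-y_*\|_\mu^2\le(1-\theta)F(y_k)+\theta F_*.$$
Write $\Delta_k=\E F(y_k)-F_*$ and $V_k=\frac12\E\|v_k-y_*\|_\mu^2$, with full expectations. Then \eqref{step} yields
$$\Delta_{k+1}+V_{k+1}\le(1-\theta)\Delta_k+V_k.$$
Summing over $k<N$ and using $V_0\le\Delta_0$, we get $\theta\sum_{k=1}^N\Delta_k\le2\Delta_0$. Hence $\E F(y_K)-F_*\le2\tau\Delta_0/N\le\Delta_0/8$.

\emph{Time.} The sets $S_0,\dots,S_{N-1}$ are generated in advance. For each $i$, the indices $k$ with $i\in S_k$ are listed by drawing the geometric gaps between them. This takes time $\cO(|I|+N+\sum_k|S_k|)$. Some $p_i$ equals $1$, so every $S_k$ is nonempty and $N\le\sum_k|S_k|$. Moreover $Np_i\le17q_i$, and $1\le q_i\le\varphi_\cH(\kappa_i)$ by Proposition \ref{scales}(b). So the preparation takes expected time $\cO(\sum_i\varphi_\cH(\kappa_i))$.

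Iteration $k$ touches only the coordinates in $S_k$. If $\kappa_i\ge\tau$, then $M_i/w_i=\kappa_i/\tau^2$. Otherwise both $M_i/w_i=1/\kappa_i$ and $\kappa_i/\tau^2$ are at most $1$. In either case $\varphi_{\cH/\tau}(M_i/w_i)=\varphi_{\cH/\tau}(\kappa_i/\tau^2)$. By Propositions \ref{pprox} and \ref{scales}(b), the loop takes expected time
$$\cO\Big(B\sum_{i\in I}Np_i\,s_i\,\varphi_{\cH/\tau}(\kappa_i/\tau^2)\Big)=\cO\Big(B\sum_{i\in I}s_i\,\varphi_\cH(\kappa_i)\Big).$$
Thus one more level multiplies $B$ by at most an absolute constant.
\end{proof}

We turn to the complexity of the original problem. Put $\sigma=\sum_{i=1}^ns_i$. For a nonempty group of coordinates $G$ let
$$\sigma(G)=\sum_{i\in G}s_i,\qquad \overline L(G)=\frac1{\sigma(G)}\sum_{i\in G}s_iL_i.$$
The main theorem says that the coordinates may be split into groups, each charged according to its own mean constant, however strongly $f$ couples the groups.

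\begin{theorem}\label{main}
Let conditions 1--4 hold, let $G_1,\dots,G_d$ be any partition of $\{1,\dots,n\}$, and let $\varepsilon>0$ and $0<\delta<1$. A point $\hat x$ with $\Pr(f(\hat x)-f(x_*)<\varepsilon)\ge1-\delta$ can be computed in worst-case time
$$T=\cO\left(C^d\left(\sigma+\sum_{j=1}^d\sigma(G_j)\sqrt{\frac{\overline L(G_j)R^2}{\varepsilon}}\right)\log\frac2\delta\right).$$
\end{theorem}
\begin{proof}
We use the notation of Proposition \ref{pstart} with $F=f$, $c=x_0$ and $w_i=\lambda:=\varepsilon/R^2$. Then
$$f(x_*)+D/2\le\Psi_*\le\Psi(x_*)\le f(x_*)+\varepsilon/2,$$
so $D\le\varepsilon$. Let $h_j=\max\big\{1,(\overline L(G_j)/\lambda)^{1/2}\big\}$, $\cH=\{1,h_1,\dots,h_d\}$ and $B=C^{d+1}$. Using the scale $h_j$ for the group $G_j$, we get
\begin{equation}\label{Wbound}
\sigma\le W\le\sum_{j=1}^d\sum_{i\in G_j}s_i\left(h_j+\frac{L_i}{\lambda h_j}\right)\le2\sum_{j=1}^d\sigma(G_j)\,h_j\le2\sigma+2\sum_{j=1}^d\sigma(G_j)\sqrt{\overline L(G_j)/\lambda}.
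\end{equation}

To pass from expected to worst-case time, define a \emph{capped} call of \Reduce{}. It runs \Reduce{} twice in succession. If the time spent exceeds $32$ times \eqref{cost}, it stops and restores the starting point, at cost $\cO(\sum_{i\in I}s_i)$. By Markov's inequality this happens with probability at most $1/16$. So the expected gap is multiplied by at most $1/64+1/16<1/8$. A capped call therefore satisfies \eqref{contract}, and its time is always within a constant factor of \eqref{cost}. The proof of Proposition \ref{pstart} used only these two properties. Hence it applies to \Start{} with capped calls, and \eqref{starttime} then bounds the time surely.

Run $\Start(f,w,x_0,\cH)$ with capped calls. Then make $k=\lceil\log_8(8/\delta)\rceil$ successive capped calls of $\Reduce(\Psi,w,\cdot,\cH)$, and let $\hat x$ be the result. We have $\E\Psi(\hat x)-\Psi_*\le2\varepsilon\cdot8^{-k}\le\varepsilon\delta/4$. With probability at least $1-\delta/2$, therefore,
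$$f(\hat x)\le\Psi(\hat x)<\Psi_*+\varepsilon/2\le f(x_*)+\varepsilon.$$
The time is $\cO(B(kW+X))$. By convexity of the exponential,
$$\E\exp\frac X{2\sigma}\le\sum_{i=1}^n\frac{s_i}\sigma\,\E U_i^{-1/2}=2,$$
so $X>2\sigma\ln(4/\delta)$ has probability at most $\delta/2$. This event is detected as soon as the $U_i$ are drawn, and in that case we return $x_0$ at once. The total failure probability is at most $\delta$, and the time is always $\cO(BW\log(2/\delta))$. It remains to substitute \eqref{Wbound}.
\end{proof}

For unequal costs we weight the two means of the introduction by the $s_i$:
$$\overline L=\frac1\sigma\sum_{i=1}^ns_iL_i,\qquad\sqrt{\widetilde L}=\frac1\sigma\sum_{i=1}^ns_i\sqrt{L_i},\qquad\rho=\overline L/\widetilde L.$$
Then $1\le\rho\le\sigma/\min_is_i$. The upper bound, which equals $n$ for equal costs, follows from $(\sum_is_i\sqrt{L_i})^2\ge\sum_is_i^2L_i$.

\begin{corollary}\label{cmain}
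For every integer $d\ge1$, the guarantee of Theorem \ref{main} is attained in time
$$\cO\left(C^d\left(\sigma+\rho^{1/(2d)}\,\frac R{\sqrt\varepsilon}\sum_{i=1}^ns_i\sqrt{L_i}\right)\log\frac2\delta\right).$$
In particular, it is attained in time
\begin{equation}\label{final}
\cO\left((2C)^{\sqrt{\log_2\rho}}\left(\sigma+\frac R{\sqrt\varepsilon}\sum_{i=1}^ns_i\sqrt{L_i}\right)\log\frac2\delta\right).
\end{equation}
\end{corollary}
\begin{proof}
Let $\beta=\rho^{1/d}$ and $t_j=\beta^{j-1}(\beta\widetilde L)^{1/2}$ for $j=1,\dots,d$. Put $i$ into $G_j$ for the smallest $j<d$ with $L_i\le\beta t_j^2$, and into $G_d$ if there is no such $j$. Empty groups are discarded.

Let $i\in G_j$. If $j>1$, then $L_i>\beta t_{j-1}^2=t_j^2/\beta$, so $t_j\le\sqrt{\beta L_i}$. If $j<d$, then $L_i/t_j\le\sqrt{\beta L_i}$. Finally $t_1t_d=\overline L$, so $L_i/t_d=t_1L_i/\overline L$. In every case
$$t_j+L_i/t_j\le t_1+2\sqrt{\beta L_i}+t_1L_i/\overline L.$$
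The inequality between the geometric and arithmetic means now gives
$$\sum_j\sigma(G_j)\sqrt{\overline L(G_j)}\le\frac12\sum_j\sum_{i\in G_j}s_i\left(t_j+\frac{L_i}{t_j}\right)\le2\sigma t_1=2\rho^{1/(2d)}\sum_{i=1}^ns_i\sqrt{L_i},$$
and Theorem \ref{main} yields the first bound. For the second take $d=1+\lfloor\sqrt{\log_2\rho}\rfloor$, so that $\rho^{1/(2d)}\le2^{\sqrt{\log_2\rho}}$.
\end{proof}

For $s_i=s$ the first bound is \eqref{new}. Table \ref{compare} sets it beside the bounds of the fast gradient method (FGM) and the earlier coordinate methods. Under condition 4, an iteration of FGM or ACDM overwrites all $n$ coordinates, and the table charges for this.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Method & Running time & Source\\ \hline
FGM & $sn\cdot L^{1/2}R/\sqrt\varepsilon$ & \cite{lectures}\\ \hline
ACDM & $sn^2\cdot\widetilde L^{1/2}R/\sqrt\varepsilon$ & \cite{aqry,ns}\\ \hline
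Catalyst CDM & $sn\,\rho^{1/2}\log(1/\varepsilon)\cdot\widetilde L^{1/2}R/\sqrt\varepsilon$ & \cite{source}\\ \hline
Nested envelopes, any $d\ge1$ & $sn\,C^d\rho^{1/(2d)}\cdot\widetilde L^{1/2}R/\sqrt\varepsilon$ & Corollary \ref{cmain}\\ \hline
Nested envelopes, $d\approx\sqrt{\log\rho}$ & $sn\,2^{\cO(\sqrt{\log\rho})}\cdot\widetilde L^{1/2}R/\sqrt\varepsilon$ & Corollary \ref{cmain}\\ \hline
\end{tabular}
\caption{Leading terms, up to constants, for $s_i=s$ and fixed $\delta$. Here $L$ is the Lipschitz constant of $\nabla f$.}
\label{compare}
\end{table}

For particular constants $L_i$, Theorem \ref{main} can be sharper than \eqref{final}. Suppose that $s_i=s$, that $k$ of the constants equal $(n/k)^2$, and that the rest equal $1$. Two groups give the leading term $\cO(snR/\sqrt\varepsilon)$, which is $s$ times the iteration count of ACDM up to a constant. Here $\overline L\ge n/k$, so \eqref{old} is larger by a factor of order at least $\sqrt{n/k}$.

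Such a gain cannot be obtained by giving a single envelope a diagonal regularizer $\frac12\|\cdot\|_w^2$. With $H=\max_iw_i$, the usual bound for that method is of order $\sqrt{HR^2/\varepsilon}\,\sum_i(1+L_i/w_i)$ coordinate steps, and $\sqrt H\sum_i(1+L_i/w_i)\ge2n\sqrt{\overline L}$ for every $w$.

\section{Application to the SoftMax function}\label{softmax}

The motivating example of \cite{source} is
\begin{equation}\label{sm}
\min_{x\in\R^n}\left\{f(x)=\gamma\ln\left(\sum_{j=1}^m\exp\frac{[Ax]_j}\gamma\right)-\langle b,x\rangle\right\},
\end{equation}
where $\gamma>0$ and $A\in\R^{m\times n}$ is sparse. Assume that $A$ has no zero rows or columns and that condition 2 holds. Let $s_i$ be the number of nonzero entries in column $i$, so that $\sigma=\mathrm{nnz}(A)$, and let $a_i=\max_j|A_{ji}|$. Put $E_j=\exp([Ax]_j/\gamma)$ and $\pi_j=E_j/\sum_{k}E_k$. The remaining conditions are checked as follows.
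\begin{enumerate}
\item The function $f$ is convex and smooth, with $\nabla_if(x)=\sum_jA_{ji}\pi_j-b_i$.
\item We have $\nabla^2_{ii}f(x)\le\gamma^{-1}\sum_j\pi_jA_{ji}^2$, so we may take $L_i=a_i^2/\gamma$.
\item As in \cite{source}, we store the $E_j$ and their sum, which are initialized in time $\cO(\mathrm{nnz}(A))$. Changing $x^i$ changes $s_i$ of the $E_j$. Computing $\nabla_if$ needs the same $s_i$ values and the sum. Both operations take time $\cO(s_i)$.
\end{enumerate}
Since $\rho\le\mathrm{nnz}(A)$, Corollary \ref{cmain} solves \eqref{sm} to accuracy $\varepsilon$, with probability at least $1-\delta$, in time
$$\cO\left(2^{\cO(\sqrt{\log\mathrm{nnz}(A)})}\left(\mathrm{nnz}(A)+\frac R{\sqrt{\gamma\varepsilon}}\sum_{i=1}^ns_ia_i\right)\log\frac2\delta\right).$$
Each column is charged for its own sparsity and its own magnitude. A single envelope has $\big(\mathrm{nnz}(A)\sum_is_ia_i^2\big)^{1/2}$ in place of $\sum_is_ia_i$, and by the Cauchy--Schwarz inequality this is never smaller.

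The difference is polynomial when the columns have very different magnitudes. For instance, let every column have $s$ nonzero entries and let $a_i=1/i$. The coefficient of $R/\sqrt{\gamma\varepsilon}$ is then at least of order $sn$ in the bound for FGM with $L=\max_j\|A_j\|_2^2/\gamma$, where $A_j$ is the $j$-th row. It is of order $s\sqrt n$, up to the logarithm, for Catalyst CDM. For nested envelopes it is $s\,n^{o(1)}$. When all $a_i$ are comparable, $\rho$ is bounded and only the logarithm is gained.

\section{Conclusion}

Nesting proximal envelopes on random subsets of coordinates gives a method whose running time is governed by $\sum_is_i\sqrt{L_i}$, up to a subpolynomial factor. It needs the same two operations as plain coordinate descent and no further structure of the objective. For equal costs, the loss relative to the iteration count of ACDM falls from $\sqrt\rho$ times a logarithm to $2^{\cO(\sqrt{\log\rho})}$, where $\rho\le n$.

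The results are asymptotic upper bounds. The constant $C$ given by the proof is large and has not been optimized, and the method has not been tested numerically. We do not determine whether the remaining factor can be removed when the costs are equal.

\end{document}
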